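\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\D{\mathcal{D}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\En{\mathcal{E}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\mon}{mon}

\begin{document}
\title{Sharp Limits on Information Monotonicity of Optimal Transport-Based Graph Summarization for Pairwise Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport-based graph summarization keeps $k$ of the $n$ vertices of a graph, preferring sets onto which an initial distribution can be moved cheaply. Neshatfar, Magner and Sekeh call the transport parameters \emph{information monotone} if cheaper summaries carry more information about the class label. They show that certain local parameters can fail to be monotone, and they leave global parameters open. We determine how close arbitrary parameters can come, at any fixed compression ratio. Our measure is the largest correlation, over a uniformly random summary, between the cost and a decreasing function of the information. It equals $1$ for monotone parameters. For an explicit independent-edge distribution on an even number of vertices, we prove that every choice of parameters scores at most $(1+o(1))\sqrt{2/k}$. Conversely, we construct parameters scoring $(1-o(1))\sqrt{2/k}$ for every \emph{pairwise} distribution, meaning one whose information is a nonconstant, strictly increasing function of a sum of edge weights. Our example is pairwise, so both the rate and the constant are sharp for this class. We also show that, for some pairwise distribution, all parameters violate monotonicity on at least a $1/2-o(1)$ fraction of the pairs of summaries.
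\end{abstract}

\section{Introduction}
Graph summarization replaces the graphs of a dataset by smaller ones on which a classifier can still be trained. In Optimal Transport based Compression (OTC), due to Garg and Jaakkola~\cite{GJ}, the user supplies edge costs $c$ and a distribution $\rho_0$ on the vertices. The summary is induced by $k$ vertices onto which $\rho_0$ can be transported at least cost.

Neshatfar, Magner and Sekeh~\cite{NMS} study the supervised version, in which a summary is valued by its mutual information (MI) with the class label. OTC lowers the cost iteratively, so they ask for \emph{information monotonicity}: lower cost should be equivalent to higher MI. Their Theorem~2 gives a violation under two locality assumptions. First, the cost of an edge increases strictly with that edge's own MI and vanishes with it. Second, $\rho_0$ is uniform when the features are uninformative. They then raise the possibility of more global parameters, with running time as the concern. To our knowledge, theirs is the only earlier result on this property.

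{\bf Goals:} Their result leaves two questions.
\begin{itemize}
\item \emph{Can global parameters restore monotonicity?} We let $(c,\rho_0)$ depend on $k$ and on the whole data distribution, with no limit on computation.
\item \emph{If not, how close can they come?} An isolated violation would matter little if cost tracked information on most summaries.
\end{itemize}

{\bf Contributions:} We answer both questions when $k/n$ is bounded away from $0$ and $1$. Section~\ref{sec:form} defines a monotone correlation $\mon\in[0,1]$ and the class of pairwise distributions. This class contains the independent-edge distributions in the hardness reduction of~\cite{NMS}, whenever their MI is nonconstant. Our main result is that, for even $n$,
\begin{equation}\label{eq:main}
\inf_{\D\text{ pairwise}}\ \sup_{c,\rho_0}\ \mon(c,\rho_0;\D)=\sqrt{\frac2k}+O\!\left(\frac{\log^4 n}{n}\right).
\end{equation}
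Section~\ref{sec:method} constructs parameters attaining this value for every pairwise distribution (Theorem~\ref{thm:lower}). Section~\ref{sec:limits} shows that no parameters do better when the informative edges form a perfect matching (Theorem~\ref{thm:upper}). It also gives a pairwise distribution for which every parameter pair orders two random summaries correctly with probability at most $1/2+O(\sqrt{\log^3 n/n})$ (Theorem~\ref{thm:pairs}).

\section{Limitations of our results}
We use the transport objective of~\cite{NMS}, with finite costs and without the quadratic regularizer of~\cite{GJ}. Our bounds concern how the cost ranks summaries, and say nothing about its minimizer: parameters that know $\D$ and $k$ can put all mass on a best summary. The construction in Theorem~\ref{thm:lower} uses widely separated numerical scales and is not meant for practice. The distribution in Theorem~\ref{thm:pairs} is not explicit, and we do not claim that its error term is sharp.

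\section{Problem formulation}\label{sec:form}
Fix $\delta>0$, and assume $\kappa=k/n\in[\delta,1-\delta]$ with $n$ large. Implied constants depend only on $\delta$. We put $\sigma^2=\kappa(1-\kappa)$ and $L=\lceil A\log n\rceil$, where $A=A(\delta)$ is a sufficiently large constant.

A data distribution $\D$ generates a graph $G$ on $V=[n]$, features $X$, and a label $C$. A \emph{summary} is a $k$-set $S\subseteq V$, with information $I(S)=I((G[S],X[S]);C)$. We write $x_v=\one[v\in S]$. Unless stated otherwise, $S$ is uniformly random.

A \emph{parameter pair} consists of costs $c\ge0$ on the complete graph on $V$ and a distribution $\rho_0$ on $V$. If $d$ is the shortest-path distance for $c$, the cheapest flow moving $\rho_0$ into $S$ costs
\[
W(S)=\sum_{v\in V}\rho_0(v)\min_{u\in S}d(v,u).
\]
Definition~2 of~\cite{NMS} compares arbitrary flows. We compare only cheapest flows into sets of the same size, for which it reads
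\begin{equation}\label{eq:mono}
W(S)\le W(T)\iff I(S)\ge I(T).
\end{equation}

\begin{definition}[Monotone correlation]
Let $\mon(c,\rho_0;\D)=\sup_g\Corr\bigl(-W(S),g(I(S))\bigr)$, where $g$ ranges over nondecreasing functions. A correlation with a constant is taken to be $0$.
\end{definition}

Thus $\mon^2$ is the fraction of the variance of the cost explained by monotone regression on the information, in the spirit of Kruskal's stress~\cite{Kr}. If $I$ is nonconstant and \eqref{eq:mono} always holds, then $\mon=1$.

\begin{definition}[Pairwise distribution]
For real weights $w$ on vertex pairs, let $Q_w(S)=\sum_{\{u,v\}\subseteq S}w_{uv}$. We call $\D$ \emph{pairwise} if, on $k$-sets, $I$ is nonconstant and is a strictly increasing function of some $Q_w$.
\end{definition}

For $w\ge0$, define $\D_w$ as follows. The label is a fair bit and the features are constant. If $C=0$, the graph is empty. If $C=1$, each edge $e$ appears independently with probability $1-e^{-w_e}$. Emptiness of $G[S]$ is a sufficient statistic, so
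\[
I(S)=h_2(p/2)-h_2(p)/2,\qquad p=1-e^{-Q_w(S)},
\]
where $h_2$ is the binary entropy. This increases strictly with $p$, so $\D_w$ is pairwise whenever $Q_w$ is nonconstant. The reduction in~\cite{NMS} uses $w_e\in\{0,\ln 2\}$. The \emph{matching distribution} has $w_e=\ln2$ on a perfect matching $M$ and $w_e=0$ elsewhere.

\section{Tracking information via OT}\label{sec:method}
\subsection{Preliminaries: functions of a random summary}
Call $w$ \emph{balanced} if $\sum_v w_{uv}=0$ for every $u$, where $w_{uu}=0$. Every weighting is a balanced one plus one of the form $b_u+b_v$, and the latter contributes an affine function of $x$ to $Q_w$. Let $p_i$ be the probability that $i$ given vertices lie in $S$, and let $\|w\|^2=\sum_{u<v}w_{uv}^2$. For balanced $w$, expanding and using the zero row sums shows that $Q_w$ is orthogonal to all affine functions, and that
\begin{equation}\label{eq:var}
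\E Q_w^2=(p_2-2p_3+p_4)\|w\|^2=(1+O(1/n))\,\sigma^4\|w\|^2 .
\end{equation}

For a transposition $\tau$ of vertices, let $D_\tau\psi(S)=\psi(S)-\psi(\tau S)$. On polynomials in $x$ of degree at most $L$, the operator $\sum_\tau D_\tau$ has eigenvalues $i(n+1-i)$ with $0\le i\le L$~\cite{DS,Fi}. Such polynomials therefore satisfy
\begin{equation}\label{eq:inf}
\sum_\tau\E(D_\tau\psi)^2\le 2Ln\Var\psi .
\end{equation}

\subsection{Our construction: a hierarchy of hubs}
The idea is to send almost all mass to the first vertex of $S$ in a fixed order, so that the cost can read one row of $w$. Enforcing the order creates large unwanted terms, which the next lemma cancels.

Call $1,\dots,L$ \emph{hubs}, call $L+1,\dots,2L$ \emph{sinks}, and call the other vertices \emph{ordinary}. A summary is \emph{regular} if it contains a hub and a sink. Write $f=\min S$.

\begin{lemma}\label{lem:build}
Let $|p_{ij}|\le P$ be given for all hubs $i$ and ordinary vertices $j$. There is a function $Z$ on summaries, with $|Z|=O(nP)$, such that
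\[
Z(S)=\sum_{j\in S,\ j>2L}p_{fj}\qquad\text{for regular }S,
\]
and such that, for every affine $\ell$, the function $-(Z+\ell)$ is a limit of positive affine rescalings of transport costs.
\end{lemma}
{\it Proof:} Set all other $p_{ij}$ to $0$. For a large number $t$, put $t_i=t(2n)^{L-i}$ for $i\le L$, and put $t_{L+1}=0$. Let $\gamma_i=(i-1)P-\sum_jp_{ij}$. Set $\beta_j=-P$ on sinks, $\beta_j=0$ on ordinary vertices, and
\[
\beta_i=(n-k-i)(t_i-t_{i+1})-(\gamma_{i+1}-\gamma_i)\qquad\text{on hubs.}
\]
For $t$ large, every hub $i$ has $\beta_i>3P$ and $t_i-t_{i+1}>3P$, and every hub $i>1$ has $t_{i-1}>t_i+\beta_i+3P$. For $i<j$ define
\[
a(i,j)=a(j,i)=\begin{cases}-t_i+\beta_j+p_{ij},& i\le L,\\ 0,& i>L,\end{cases}
\qquad
\Phi(S)=\sum_{j\notin S}\Bigl(\min_{u\in S}a(j,u)-\beta_j\Bigr).
\]
For $1\le s\le L+1$, let $\Gamma_s=-\sum_{i<s}(t_i+\beta_i)-(n-k-s+1)t_s$. Our choice of $\beta_s$ gives $\Gamma_{s+1}-\Gamma_s=\gamma_{s+1}-\gamma_s$. Hence $\Gamma_s=\Gamma+\gamma_s$ for a constant $\Gamma$.

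Suppose $f\le L$. There are $n-k-f+1$ vertices $j>f$ outside $S$. By the inequalities above, each attains its minimum at $u=f$ and contributes $-t_f+p_{fj}$ to $\Phi$. Each $i<f$ contributes $-t_i-\beta_i+e_i$, where $e_i=\min_{u\in S}(\beta_u+p_{iu})$. Since $S$ contains an ordinary vertex, $|e_i|\le P$. If $S$ contains a sink, $e_i=-P$. Summing,
\[
\Phi(S)=\Gamma+\sum_{i<f}(e_i+P)-\sum_{j\in S}p_{fj}.
\]
If $f>L$, every hub contributes $-t_i-\beta_i+e_i$, and every other $j\notin S$ contributes $-\beta_j$. In this case $\Phi(S)=\Gamma+O(LP)$. So $Z=\Gamma-\Phi$ has the required values.

Now let $\ell_j$ be the coefficient of $x_j$ in $\ell$. Take $c=1+\varepsilon a$, and take $\rho_0(j)$ proportional to $1-\varepsilon(\beta_j+\ell_j)$. For small $\varepsilon>0$, all masses are positive and $2/3\le c\le4/3$, so $d=c$ on distinct vertices. Up to a positive factor and an additive constant, $W=-\varepsilon(Z+\ell)+o(\varepsilon)$ as $\varepsilon\to0$. \qed

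\begin{theorem}[Attainable monotonicity]\label{thm:lower}
Let $k/n\in[\delta,1-\delta]$. Every pairwise $\D$ has a parameter pair with
\[
\mon(c,\rho_0;\D)\ge\sqrt{2/k}-O(\log^2n/n).
\]
\end{theorem}
{\it Proof:} The information is a strictly increasing function of $\ell+Q$, where $\ell$ is affine and $Q=Q_w$ with $w$ balanced. Label the vertices $1,\dots,n$ in a uniformly random order. Put
\[
z_u=\sum_{v\in S}w_{uv},\qquad Y=(1-\kappa)z_f-\kappa\sum_{i<f}z_i .
\]
We have $\sum_{u\in S}z_u=2Q$ and $\sum_{u\notin S}z_u=-2Q$. Given $S$, the number $f-1$ has mean $(n-k)/(k+1)$ and second moment $O(1)$. Given also this number, the vertex labelled $f$ is uniform in $S$, and its predecessors form an independent uniform $(f-1)$-subset of $V\setminus S$. Therefore
\[
\E[Y\mid S]=2\Bigl(\frac{1-\kappa}{k}+\frac{\kappa}{k+1}\Bigr)Q,\qquad
\E[Y^2\mid S]\le\frac1k\sum_u(x_u-\kappa)^2z_u^2+O(Q^2/n^2).
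\]
Given $x_u$, the variable $z_u$ has mean $0$ and variance $(1+O(1/n))\sigma^2\sum_vw_{uv}^2$. With \eqref{eq:var}, this gives
\[
\E[QY]=(2/k+O(n^{-2}))\,\E Q^2,\qquad \E Y^2\le(2/k+O(n^{-2}))\,\E Q^2 .
\]

Apply Lemma~\ref{lem:build} with $p_{sj}=(1-\kappa)w_{sj}-\kappa\sum_{i<s}w_{ij}$ and $P=L\|w\|$. The summary is irregular with probability at most $2(1-\kappa)^L\le n^{-10}$, and $|Y|,|Z|=O(n^2\|w\|)$ always, so this event is negligible below. On regular summaries,
\[
Y-Z=\sum_{i\le f}\ \sum_{j\le 2L}(x_i-\kappa)\,x_jw_{ij}.
\]
This sum has $O(L^2)$ terms, and $\E w_{ij}^2=O(\|w\|^2/n^2)$. Hence $\E(Y-Z)^2=O(L^4/n^2)\,\E Q^2$.

Next condition on $S$ and on which of the first $2L$ labels lie in $S$. If $x_j=1$ and $i\ne j$, the labels $(i,j)$ fall on a uniform pair of distinct vertices in $S\times S$ or in $(V\setminus S)\times S$. The weights of these pairs sum to $\pm2Q$, so $w_{ij}$ has conditional mean $O(|Q|/n^2)$. Hence $|\E[Q(Y-Z)]|=O(L^2/n^2)\,\E Q^2$.

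Together, these estimates give $\E[2QZ-Z^2]\ge r\,\E Q^2$ with $r=(2/k)(1-O(L^2/\sqrt n))$. So some labelling has $\E(Q-Z)^2\le(1-r)\E Q^2\le(1-r)\Var(\ell+Q)$. For that labelling,
\[
2\Cov(\ell+Z,\ell+Q)\ge r\Var(\ell+Q)+\Var(\ell+Z),
\]
and so $\Corr(\ell+Z,\ell+Q)\ge\sqrt r$. Since $\ell+Q$ is an increasing function of $I$, Lemma~\ref{lem:build} and continuity of correlation finish the proof. \qed

\section{Limitations of arbitrary OT parameters}\label{sec:limits}
The hierarchy of hubs turns out to be asymptotically optimal.

\begin{theorem}[Matching obstruction]\label{thm:upper}
Let $n$ be even, let $k/n\in[\delta,1-\delta]$, and let $\D$ be the matching distribution. Every parameter pair satisfies
\[
\mon(c,\rho_0;\D)\le\sqrt{2/k}+O(\log^4n/n).
\]
\end{theorem}

We use the classical pseudo-Boolean form of location costs~\cite{Ha}. A \emph{chain cost} is a function
\[
W(S)=\mathrm{const}+\sum_{B\in\B}\mu(B)\,\one[S\cap B=\emptyset],\qquad\mu(B)>0,
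\]
where the family $\B$ is a union of chains under inclusion. A transport cost is a chain cost with $n$ chains, namely the balls around each vertex. Indeed, the distance from $v$ to $S$ is the measure of the set of radii at which the ball around $v$ misses $S$. Conditioning on $v\in S$ discards the sets containing $v$, and conditioning on $v\notin S$ deletes $v$ from them. Neither operation increases the number of chains.

The proof has two parts. Lemmas~\ref{lem:matrix} and~\ref{lem:nohub} show that the correlation is negligible unless one vertex lies in many two-element sets of $\B$. We then reveal such vertices one at a time, and show that only $1/\kappa$ steps are needed on average.

\subsection{Costs without a hub}
\begin{lemma}\label{lem:matrix}
Let $\B$ be a union of $O(n)$ chains in a set $U$ of size $\Theta(n)$, with weights $\mu>0$ and all members of size at most $L$. Suppose that each $h\in U$ has $\Omega(n)$ vertices $u\in U$ with $\{h,u\}\notin\B$. Put $K(u,v)=\sum_{B\ni u,v}\mu(B)$ and
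\[
\square(u,v,u',v')=K(u,v)+K(u',v')-K(u,v')-K(u',v),\qquad \En=n^{-2}\sum\square^2,
\]
where the sum is over quadruples of distinct vertices. Then $\sum_{u\ne v}K(u,v)^2=O(L^4\En)$.
\end{lemma}
{\it Proof:} The pairs with $K>0$ form a graph with $O(nL^2)$ edges. Call a vertex \emph{heavy} if its degree exceeds $|U|/10$, and \emph{light} otherwise. There are $O(L^2)$ heavy vertices.

For light $u\ne v$, there are $\Omega(n^2)$ pairs $(u',v')$ for which the last three terms of $\square$ vanish. With Cauchy--Schwarz, this gives
\begin{equation}\label{eq:ll}
\sum_{u\ne v\text{ light}}K(u,v)^2=O(\En),\qquad\sum_{u\ne v\text{ light}}K(u,v)=O(L\sqrt{n\En}).
\end{equation}
We may now assume that heavy vertices exist. For heavy $h$, let $r_h$ be the mean of $K(u,h)$ over light $u$, and let $r=\max_hr_h$. For light $u\ne u'$, there are $\Omega(n)$ vertices $v'$ adjacent to neither, and then $\square(u,h,u',v')=K(u,h)-K(u',h)$. Hence
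\begin{equation}\label{eq:lh}
\sum_{h\text{ heavy}}\ \sum_{u\text{ light}}(K(u,h)-r_h)^2=O(\En).
\end{equation}
For heavy $h\ne y$, Markov's inequality gives $\Omega(n^2)$ light pairs $(u',v')$ with $K(h,v')\le 3r$ and $K(u',y)\le3r$. For these, $\square(h,y,u',v')\ge K(h,y)-6r$. Hence
\begin{equation}\label{eq:hh}
K(h,y)\le6r+O(\sqrt\En).
\end{equation}

Take $h$ with $r_h=r$, and let $U'$ consist of the $\Omega(n)$ light vertices $u$ with $\{h,u\}\notin\B$. Any member of $\B$ containing $h$ and some $u\in U'$ has a third vertex, which is either light or heavy. Therefore
\[
\sum_{u\in U'}K(u,h)\le\sum_{u\ne v\text{ light}}K(u,v)+L\sum_{y\ne h\text{ heavy}}K(h,y)=O\bigl(L\sqrt{n\En}+L^3(r+\sqrt\En)\bigr).
\]
By \eqref{eq:lh}, the left side is at least $|U'|r-O(\sqrt{n\En})$. Thus $r=O(L\sqrt{\En/n})$. Now \eqref{eq:ll}, \eqref{eq:lh} and \eqref{eq:hh} bound the contribution of each of the three types of pairs by $O(L^4\En)$. \qed

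\medskip
Until the end of the proof of Theorem~\ref{thm:upper}, let $m=n/2$, let $\bar u$ be the partner of $u$ in $M$, and let $Q(S)$ count the edges of $M$ inside $S$.

\begin{lemma}\label{lem:nohub}
Let $W$ be a chain cost with at most $2n$ chains, in which every vertex lies in at most $3n/4$ two-element sets. For every nondecreasing $g$,
\[
\Cov(-W,g(Q))\le O(\log^4n/n)\sqrt{\Var W\cdot\Var g(Q)}.
\]
\end{lemma}
{\it Proof:} Let $F(j)=\E[W\mid Q=j]$ and $\lambda_j=\max\{F(j)-F(j+1),0\}$. Choose $\Lambda$ with $\Lambda(j+1)-\Lambda(j)=\lambda_j$. Both $F+\Lambda$ and $g$ are nondecreasing, so $\Cov(-W,g(Q))\le\Cov(\Lambda(Q),g(Q))$. It suffices to prove that $\Var\Lambda(Q)=O(L^8/n^2)\Var W$.

\emph{Step 1: switchings.} A \emph{switching} is a triple $(R,u,v)$ in which $|R|=k-2$ and $u,\bar u,v,\bar v$ are distinct vertices outside $R$. Let $\pi_j=\Pr[Q=j]$. Count the switchings with $Q(R)=j$ once by the set $R+u+v$ and once by the set $R+u+\bar u$. This gives
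\[
\pi_j\alpha_j=\pi_{j+1}\alpha'_{j+1},\qquad\text{where }\alpha_j=(k-2j)(k-2j-1),\quad\alpha'_j=4j(m-k+j).
\]
Since $\alpha_j-\alpha'_j=(2n-2)(\E Q-j)$, telescoping yields $\E[(\E Q-Q)\one_{Q\le j}]=\pi_j\alpha_j/(2n-2)$.

Draw a uniform switching and put $J=Q(R)$. Then $\Pr[J=j]$ is proportional to $\pi_j\alpha_j$, and $\sum_j\pi_j\alpha_j\le n^2$. Let $Q'$ be an independent copy of $Q$. The standard argument for Chernoff-type variance bounds~\cite{Ca}, an application of Cauchy--Schwarz, gives
\begin{equation}\label{eq:poin}
\Var\Lambda(Q)\le\sum_j\lambda_j^2\,\E[(Q'-Q)\one_{Q\le j<Q'}]=\sum_j\frac{\lambda_j^2\pi_j\alpha_j}{2n-2}=O(n)\,\E\lambda_J^2 .
\end{equation}
Define
\[
\Delta=W(R+u+v)+W(R+\bar u+\bar v)-W(R+u+\bar u)-W(R+v+\bar v).
\]
The same count shows that $\E[\Delta\mid J=j]=2(F(j)-F(j+1))$. There are $\Theta(n^2\binom nk)$ switchings, and each summary occurs at most $n^2$ times in each of the four positions. So $\E\Delta^2=O(\Var W)$. For distinct $y,z\notin R$, let
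\[
K_R(y,z)=W(R+y+z)-W(R+y)-W(R+z)+W(R)=\sum_{B\ni y,z;\ B\cap R=\emptyset}\mu(B).
\]
Because $K_R\ge0$, we have $\Delta\le K_R(u,v)+K_R(\bar u,\bar v)$.

\emph{Step 2: removing large sets.} Let $R_0$ be a uniform subset of $R$ of size $\lfloor k/2\rfloor$. Let $\G$ be the event that
\begin{itemize}
\item[(i)] $R_0$ meets every $B\in\B$ with $|B|>L$, and
\item[(ii)] every $h$ has at least $\delta n/20$ vertices $y\notin R$ with $\{h,y\}\notin\B$.
\end{itemize}
Given $J$, the laws of $R$ and $R_0$ are invariant under the automorphisms of $M$. Let $H$ be a fixed set containing at most one end of each matching edge. Any invariant random set $R'$ of fixed size $qn$ satisfies
\begin{equation}\label{eq:mac}
\E\,s^{|R'\cap H|}\le(1-q+qs)^{|H|}\qquad(s\ge0).
\end{equation}
To see this, fix $R'$ and apply a random automorphism to $H$. The expectation becomes the $|H|$-th elementary symmetric mean of the $m$ numbers $(s^{\one[y\in R']}+s^{\one[\bar y\in R']})/2$, and Maclaurin's inequality applies.

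For (i), take $s=0$, and choose $H$ of size at least $L/2$ inside the smallest member of each chain that has more than $L$ elements. The failure probability is at most $2n(1-\delta/3)^{L/2}$. For (ii), choose $H$ of size at least $n/8-1$ among the vertices $y\neq h$ with $\{h,y\}\notin\B$. By \eqref{eq:mac} the Chernoff bound applies, so the failure probability is $e^{-\Omega(n)}$. Thus $\Pr[\G^c\mid J]\le n^{-5}$.

On (i), $K_R$ vanishes outside a fixed collection of $O(nL^2)$ pairs. Given $J$, the pair $(u,v)$ is uniform among the $n(n-2)$ ordered non-matching pairs, so it lies in this collection with probability $O(L^2/n)$. By symmetry,
\[
\lambda_J\le\E[K_R(u,v)\one_\G\mid J]+\E[|\Delta|\one_{\G^c}\mid J].
\]
Applying Cauchy--Schwarz to both terms,
\begin{equation}\label{eq:slope}
\E\lambda_J^2=O(L^2/n)\,\E[K_R(u,v)^2\one_\G]+O(n^{-5})\Var W .
\end{equation}

\emph{Step 3: comparison with the variance.} Let $\E^*$ denote expectation for a uniform $(k-2)$-set $R$, with $R_0$ drawn as before. On $\G$, Lemma~\ref{lem:matrix} applies to the members of $\B$ inside $U=V\setminus R$. Switchings form a constant fraction of all triples with $u,v\notin R$. Hence
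\begin{equation}\label{eq:K}
\E[K_R(u,v)^2\one_\G]=O(L^4/n^2)\,\E^*[\En(R)\one_{\rm(i)}],
\end{equation}
where $\En(R)$ is computed from $K_R$.

Fix $R_0$ satisfying (i). On summaries containing $R_0$, the cost $W$ is a polynomial of degree at most $L$ in the remaining coordinates. Also,
\[
\square(y,z,y',z')=(D_{(yy')}D_{(zz')}W)(R+y+z).
\]
The summary and the two transpositions determine $(R,y,z,y',z')$. The numbers of $k$-sets and of $(k-2)$-sets containing $R_0$ agree up to a constant factor. The operators $D_\tau$ do not increase degree, so two applications of \eqref{eq:inf} on $V\setminus R_0$ give
\[
\E^*[\En(R)\mid R_0]=O(L^2)\Var(W\mid S\supseteq R_0).
\]
By the law of total variance, $\E^*[\En(R)\one_{\rm(i)}]=O(L^2)\Var W$. Substituting into \eqref{eq:K}, \eqref{eq:slope} and \eqref{eq:poin} proves the claim. \qed

\subsection{Revealing the hubs}
{\it Proof of Theorem~\ref{thm:upper}:} The information is a strictly increasing function of $Q$. So let $g=g(Q)$ be nondecreasing, and normalize so that $\E g=0$ and $\E g^2=\Var W=1$.

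Call a vertex a \emph{hub} of the current chain cost if it lies in more than $2n/3$ two-element sets. While a hub exists, and for at most $L$ rounds, take the smallest hub $h$, reveal $x_h$ and $x_{\bar h}$, and condition the cost on the answers. Let $\omega$ be the resulting transcript.

\emph{The process stops as soon as a chosen hub lies in $S$.} Indeed, the two-element sets through $h$ lie in distinct chains. If $h\in S$, these chains lose all members of size at least two. Fewer than $n/3$ chains can still contain a two-element set, so no hub remains.

By the law of total covariance,
\begin{equation}\label{eq:split}
\Cov(-W,g)\le\E\Cov(-W,g\mid\omega)+\bigl\|\E[g\mid\omega]\bigr\|_2 .
\end{equation}

\emph{The first term.} If no hub remains at the end, Lemma~\ref{lem:nohub} applies to the unrevealed matching, with $\delta/2$ in place of $\delta$. By Cauchy--Schwarz, these transcripts contribute at most $O(L^4/n)$. Given $Q$ and the past, each chosen hub lies in $S$ with probability at least $(k-2L)/n\ge\delta/2$, by symmetry. So, given $Q$, a hub remains with probability at most $(1-\delta/2)^L\le n^{-4}$. These transcripts contribute at most $(\E[g^2\one_{\text{a hub remains}}])^{1/2}\le n^{-2}$.

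\emph{The second term.} Here we use that few coordinates are read, as in the revealment method of~\cite{SS}. Let $P_0$ be the law under which the $x_v$ are independent $\mathrm{Bernoulli}(\kappa)$ variables. Put $\theta=Q/m-\kappa^2$. For a state $s=(x_h,x_{\bar h})$ of a matching edge, let $\zeta(s)=(x_h-\kappa)(x_{\bar h}-\kappa)$. Let $\zeta_\omega$ be the sum of $\zeta$ over the revealed edges.

Given $Q$, the matching consists of $Q$ full edges, $m-k+Q$ empty edges and $k-2Q$ half-full edges, arranged and oriented uniformly. So one edge has state $s$ with probability $P_0(s)(1+\theta\zeta(s)/\sigma^4)$. If $|\theta|\le n^{-1/2}\log n$, all three counts are $\Theta(n)$. Sampling at most $L$ edges without replacement then agrees with independent sampling up to a factor $1+O(L^2/n)$. Hence, for each fixed transcript,
\begin{equation}\label{eq:lr}
\frac{\Pr[\omega\mid Q]}{P_0(\omega)}=1+\frac{\theta\zeta_\omega}{\sigma^4}+O(L^4/n).
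\end{equation}
By Hoeffding's inequality and $P_0(|S|=k)\ge1/(n+1)$, the other values of $\theta$ have probability $e^{-\Omega(\log^2n)}$. Also $1/P_0(\omega)\le\delta^{-2L}=n^{O(1)}$. So \eqref{eq:lr} holds with no restriction on $\theta$ if the error is measured in root mean square over $Q$.

We have $\E\theta=O(1/n)$, so $\Pr[\omega]=(1+O(L^4/n))P_0(\omega)$. Applying \eqref{eq:var} to the balanced weights $\one_M-1/(n-1)$ gives $\Var\theta=(1+O(1/n))\sigma^4/m$. Bayes' rule and Cauchy--Schwarz now yield
\[
\bigl|\E[g\mid\omega]\bigr|\le(1+O(L^4/n))\frac{|\zeta_\omega|}{\sigma^2\sqrt m}+O(L^4/n).
\]
Under $P_0$, the sum $\zeta_\omega$ is a stopped martingale whose increments have variance $\sigma^4$. Each round ends the process with probability at least $\kappa$, so the expected number of rounds is at most $1/\kappa$. Thus $\E_{P_0}\zeta_\omega^2\le\sigma^4/\kappa$, and
\[
\bigl\|\E[g\mid\omega]\bigr\|_2\le\frac1{\sqrt{\kappa m}}+O(L^4/n)=\sqrt{\frac2k}+O(L^4/n).
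\]
With \eqref{eq:split}, this proves the theorem. \qed

\medskip
Theorems~\ref{thm:lower} and~\ref{thm:upper} give \eqref{eq:main}. The intuition is that the two ends of an informative edge are useful only together, whereas a transport cost treats any two destinations as substitutes. A hub can reverse this for one matching edge, but it occupies most of the $n$ chains. The next hub can act only when the previous one is absent. So the cost responds to about $1/\kappa$ of the $n/2$ informative edges, which is a fraction $2/k$.

\subsection{Counting the violations}
Monotone correlation depends on the numerical values of the cost. Our last result depends only on their order.

\begin{theorem}[Almost half of all comparisons fail]\label{thm:pairs}
Let $k/n\in[\delta,1-\delta]$. There is a pairwise distribution $\D_w$ such that, for every parameter pair, independent uniform summaries $S,T$ satisfy \eqref{eq:mono} with probability at most $1/2+O(\sqrt{\log^3n/n})$.
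\end{theorem}
{\it Proof:} The balanced weights form an irreducible representation $\mathcal H$ of the symmetric group, of dimension $N=n(n-3)/2$; see~\cite{Fi}. Call $(S,T)$ \emph{generic} if all four regions of its Venn diagram are nonempty. This holds with probability $1-e^{-\Omega(n)}$.

For a generic pair, the functional $w\mapsto Q_w(S)-Q_w(T)$ is nonzero on $\mathcal H$. To check this, take $Q_w=(x_u-x_{u'})(x_v-x_{v'})$ with $u\in S\setminus T$, $u'\notin S\cup T$, $v\in S\cap T$ and $v'\in T\setminus S$. Let $\phi\in\mathcal H$ be the unit vector in the direction of this functional. For a uniform generic pair, irreducibility gives $\E\phi\phi^{\top}=\mathrm{Id}/N$.

Draw $N$ independent generic pairs, with vectors $\phi_i$, and put $p=\log n$. The matrix Chernoff bound~\cite{Tr} states that a sum of independent positive semidefinite $N\times N$ matrices of norm at most $1$, with total mean $\mathrm{Id}$, has norm above $p$ with probability at most $N(e/p)^p$. This is $o(1)$, so the Gram matrix of the $\phi_i$ is at most $p\,\mathrm{Id}$ with probability $1-o(1)$.

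Fix such a sample. Let $w$ be an independent standard Gaussian vector in $\mathcal H$, and let $\xi_i=\langle w,\phi_i\rangle$. By~\cite[Theorem~1]{CDP}, centered jointly Gaussian variables with unit variances and covariance at most $p\,\mathrm{Id}$ satisfy $\E\prod_i\psi_i(\xi_i)\le\prod_i(\E\psi_i(\xi_i)^p)^{1/p}$ for all $\psi_i\ge0$. For fixed signs $s_i$, we get
\[
\E\exp\Bigl(t\sum_is_i\operatorname{sign}\xi_i\Bigr)\le(\cosh pt)^{N/p}\le e^{Npt^2/2}.
\]
So the $s_i$ match the signs of the $\xi_i$ in a fraction above $1/2+\eta$ of the positions with probability at most $e^{-2\eta^2N/p}$.

Deleting the sets of size above $L$ from a transport cost changes it on at most a fraction $n(1-\kappa)^L\le1/n$ of the summaries. A truncated cost is specified by $n$ lists of $L$ vertices and by $nL$ weights on their prefixes. For fixed lists, the test $W(S)\le W(T)$ is a homogeneous linear inequality in the weights. By Sauer's lemma, these tests produce at most
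\[
\Pi=n^{nL}(2N+1)^{nL}=e^{O(n\log^2n)}
\]
patterns on any $2N$ pairs.

Let $\eta$ be a large constant multiple of $\sqrt{\log^3n/n}$. By a union bound, with probability $1-o(1)$ no truncated test matches $\operatorname{sign}\langle w,\phi\rangle$ on more than a fraction $1/2+\eta$ of the sample. For each fixed $w$, the Vapnik--Chervonenkis inequality~\cite{VC} says that all sample frequencies of agreement are within $\eta$ of the true ones, except with probability $4\Pi e^{-\eta^2N/8}=o(1)$. Almost surely, $Q_w$ has no tie on a generic pair. Hence some $w$ without such ties has true agreement at most $1/2+2\eta$ with every truncated cost.

Adding a constant to all weights makes them nonnegative and preserves the order of the $k$-sets. The resulting $\D_w$ has the stated property. \qed

\section{Conclusion}
The failure of information monotonicity found in~\cite{NMS} persists for parameters chosen with full knowledge of the data distribution and unlimited computation. At a fixed compression ratio, the best monotone correlation that can be guaranteed on pairwise distributions is asymptotically $\sqrt{2/k}$. A hierarchy of hubs attains it, and for even $n$ a perfect matching shows that it cannot be improved.

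{\bf Looking ahead} - We have not determined the best correlation when $k=o(n)$, or the exact order of the advantage in Theorem~\ref{thm:pairs}. The regularized objective of~\cite{GJ} is also not covered by our arguments.

\end{document}
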